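\documentclass[12pt, draftcls, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\e{\epsilon}
\def\a{\alpha}
\def\th{\theta}
\def\ph{\hat p}
\def\R{\mathbb{R}}
\def\E{\mathbf{E}}
\def\pr{\mathbf{Pr}}
\def\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Short Proof of Threshold Optimality for Streaming from Cost-Heterogeneous Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user plays an infinite media stream from a free server whose mean rate exceeds the playback rate, and may pay per unit time for a second server. The aim is to minimize the expected payment subject to a bound on the probability of interruption. For a Brownian model of the buffer, and bounds strictly between the interruption probabilities of always and never paying, ParandehGheibi, Ozdaglar and M\'edard showed that a threshold policy is optimal. Their proof computes the performance of threshold policies and then checks a two-dimensional Hamilton-Jacobi-Bellman (HJB) equation by a calculation left to symbolic software. We obtain the theorem from one application of It\^o's formula to the translates of one explicit function. The resulting identity gives the interruption probability, the cost and the optimality of the threshold policy together, among all non-anticipating policies. The HJB equation then follows by completing a square, and the invariant manifold of the optimal trajectory by a supermartingale argument.

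Under the corresponding assumptions, the same method proves that a threshold policy is optimal for Poisson arrivals, a case those authors left undecided.
\end{abstract}

\section{Introduction}

A streaming device often has a free but unreliable connection, together with a second one that costs money. It must decide, as the playback buffer fluctuates, when the second connection is worth using. ParandehGheibi, Ozdaglar and M\'edard \cite{POM} measure Quality of user Experience (QoE) by the initial buffer size $D$ and the probability that playback is ever interrupted. They ask for the cheapest policy that keeps this probability at most $\e$.

Their main result \cite[Theorems 9 and 10]{POM} concerns a Brownian, or fluid, model with an infinite stream and a free server that is faster on average than playback. Suppose that $\e$ lies strictly between the interruption probabilities of always and never paying. Then it is optimal to pay exactly when the buffer is below a fixed threshold. The optimal cost solves an HJB equation in two variables, the buffer size and the remaining interruption budget, and the optimal trajectory stays on a curve in that plane.

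The proof in \cite{POM} has three stages. The interruption probability of a threshold policy is found from boundary-crossing formulas and a small-time expansion at the threshold. Its cost is found from a differential equation and a second expansion. The threshold is then eliminated, and the result is substituted into the HJB equation on each of two regions. This last calculation is omitted there and referred to symbolic software.

We reverse the order and prove a lower bound first. For one explicit function $G$, every policy with interruption probability $p$ has cost at least
\[
G(D-S)-p\,G(-S)\qquad\text{for every real }S,
\]
and the policy with threshold $T$ attains the bound at $S=T$. This already makes that policy the cheapest for its interruption probability. It also says that the bound is maximal at $S=T$, so setting the derivative in $S$ to zero \emph{computes} that probability. No crossing probability or small-time expansion is needed, and no policy has to be evaluated in advance.

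Section \ref{sec:fluid} contains the whole proof of optimality. It also covers randomized policies and shows that the optimal policy is unique. The statements of \cite{POM} about the HJB equation and the optimal trajectory are then deduced from the same bound. Finally, since the argument makes little use of the Brownian structure, it settles the question raised in \cite[Section V]{POM} of whether a threshold policy is optimal for Poisson arrivals.

\subsection{Related Work}

The problem and the threshold policies come from \cite{PMOS,POM}. We know of no other proof of the fluid theorem, and of no earlier proof in the Poisson case. No result of those papers is used below.

Our lower bound is a Lagrangian bound with multiplier $G(-S)$. Such bounds are classical \cite{Everett,Altman}, as is the verification of threshold rules for bounded drift control by It\^o's formula \cite{AT}. Two papers are particularly close in method. Ata, Harrison and Shepp \cite{AHS} control the drift of a reflected Brownian motion under an average-cost criterion. They reduce the Bellman equation to a first-order equation for the slope, as we do, and find the constrained quantity from a second differential equation. Junca, Moreno-Franco, P\'erez and Yamazaki \cite{JMPY} treat discounted dividends with a constraint on the ruin time. They evaluate threshold strategies by scale functions, select a threshold for each multiplier, verify it, and then locate the multiplier. Our simplification of this scheme is that all the penalized problems are solved by translates of one function, and that differentiating in the translation evaluates the policy. A related use of shifts, to represent the slope of a value function probabilistically, appears in Noba, P\'erez and Yamazaki \cite{NPY}.

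For the HJB equation we use the familiar envelope argument \cite{MS}. The treatment of a probability constraint by an additional martingale state, and the convex duality for such constraints, are also known; see \cite{BET,PTZ}.

Section \ref{sec:model} sets up the fluid model, and Section \ref{sec:fluid} solves it. Section \ref{sec:dp} gives the dynamic programming statements, Section \ref{sec:poisson} treats Poisson arrivals, and Section \ref{sec:conclusion} concludes. The remaining proofs are in the appendices.

\section{System Model and QoE Metrics}\label{sec:model}

Playback has unit rate. The arrival rate is $R_0$ with the free server alone and $R_1$ with both servers. Throughout, we assume $R_1>R_0>1$ and write
\[
c=R_1-R_0,\qquad \th_u=2(R_u-1)=\th_0+2cu,\quad u\in\{0,1\}.
\]
Let $W$ be a standard Brownian motion with respect to a filtration satisfying the usual conditions. The filtration may carry additional randomness.

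\begin{definition}
A \emph{policy} $\pi$ is a progressively measurable process $u_t\in\{0,1\}$. Its buffer process and interruption time are
\[
dQ_t=\tfrac12\th_{u_t}\,dt+dW_t,\quad Q_0=D\ge0,\qquad \tau=\inf\{t\geq 0:Q_t\le0\}.
\]
Its interruption probability and cost are
\[
p^\pi(D)=\pr(\tau<\infty),\qquad J^\pi(D)=\E\int_0^\tau u_t\,dt .
\]
The policy is \emph{$(D,\e)$-feasible} if $p^\pi(D)\le\e$. The infimum of $J^\pi(D)$ over such policies is denoted by $V(D,\e)$.
\end{definition}

\begin{definition}
For $T\ge0$, the \emph{threshold policy} $\pi^T$ is $u_t=\one\{Q_t<T\}$. We write $p^T(D)$ and $J^T(D)$ for its interruption probability and cost.
\end{definition}

This policy is well defined, because $dQ=b(Q)\,dt+dW$ has a unique strong solution for every bounded Borel $b$ \cite{Zvonkin}. Here $b$ is non-increasing, so two solutions cannot move apart, and uniqueness also holds up to any stopping time. We will use the fact that, under any policy, $\{t:Q_t=T\}$ is almost surely Lebesgue-null. This follows from the occupation times formula \cite[Section 3.7]{KS}.

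As in \cite{POM}, the region of interest is
\[
\mathcal R=\{(x,p):x>0,\ e^{-\th_1x}<p<e^{-\th_0x}\}.
\]

\section{Optimal Association Policy for the Fluid Model}\label{sec:fluid}

Define
\[
g(y)=\begin{cases}e^{-\th_0y},&y\ge0,\\[2pt]
1+\dfrac{\th_0}{\th_1}\big(e^{-\th_1y}-1\big),&y\le0,\end{cases}
\qquad\qquad G(y)=\frac1c\int_y^\infty g(s)\,ds .
\]
The function $g$ is positive, strictly decreasing and $C^1$. It is the solution of
\begin{equation}\label{ode}
-g'=\th_0\,g+2c\,(g-1)^+,\qquad g(0)=1.
\end{equation}
Substituting $G'=-g/c$ and (\ref{ode}) gives
\begin{equation}\label{rho}
u+\tfrac12\th_uG'(y)+\tfrac12G''(y)=\big(g(y)-1\big)^+-u\big(g(y)-1\big)=:\rho(y,u).
\end{equation}
Thus $\rho\ge0$, and $\rho(y,u)=0$ if and only if $u=\one\{y<0\}$ or $y=0$. Equation (\ref{ode}) was chosen for this purpose: it is the Bellman equation $\min_u\{u+\frac12\th_uG'+\frac12G''\}=0$, written for the slope. For $S\in\R$, let
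\[
\Phi_S(x,p)=G(x-S)-p\,G(-S).
\]

\begin{lemma}\label{lem:id}
For every policy $\pi$, every $D\geq0$ and every $S\in\R$,
\begin{equation}\label{id}
J^\pi(D)=\Phi_S\big(D,p^\pi(D)\big)+\E\int_0^\tau\rho(Q_t-S,u_t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
The function $G(\cdot-S)$ is $C^2$, and it and its derivative are bounded on $[0,\infty)$. By It\^o's formula and (\ref{rho}),
\[
\E\,G(Q_{t\wedge\tau}-S)+\E\int_0^{t\wedge\tau}u_s\,ds=G(D-S)+\E\int_0^{t\wedge\tau}\rho(Q_s-S,u_s)\,ds .
\]
Since $Q_t\ge D+\frac12\th_0t+W_t\to\infty$ and $G(\infty)=0$, the first term tends to $p^\pi(D)G(-S)$ by bounded convergence. The two integrals converge monotonically.
\end{proof}

\begin{theorem}\label{thm:perf}
For all $D,T\ge0$,
\begin{equation}\label{perf}
p^T(D)=\frac{g(D-T)}{g(-T)},\qquad J^T(D)=\Phi_T\big(D,p^T(D)\big).
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:id} to $\pi^T$. The integral in (\ref{id}) is nonnegative for all real $S$ and is zero for $S=T$. This gives the cost, and shows that $S\mapsto\Phi_S(D,p^T(D))$ is maximal at $S=T$. Since
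\begin{equation}\label{dS}
\partial_S\Phi_S(x,p)=\frac{g(x-S)-p\,g(-S)}{c},
\end{equation}
the first-order condition is the formula for $p^T(D)$.
\end{proof}

Written out, (\ref{perf}) gives the formulas of \cite[Theorems 7 and 8]{POM}; see Appendix \ref{app:fluid}.

\begin{corollary}\label{cor:T}
For $(x,p)\in\mathcal R$, there is a unique $T=T(x,p)>0$ with $p^T(x)=p$. The function $T(\cdot,\cdot)$ is $C^1$ and $\partial_pT<0$. Conversely, $(x,p^T(x))\in\mathcal R$ for all $x,T>0$.
\end{corollary}

\begin{proof}
By (\ref{ode}), $k:=-g'/g=\th_0+2c(1-1/g)^+$. So $k$ decreases strictly from $\th_1$ to $\th_0$ on $(-\infty,0]$, and is constant afterwards. Now $\log p^T(x)=-\int_{-T}^{x-T}k(y)\,dy$. This equals $-\th_0x$ at $T=0$, tends to $-\th_1x$ as $T\to\infty$, and has derivative $k(x-T)-k(-T)<0$ in $T$ when $x,T>0$. The intermediate value and implicit function theorems finish the proof.
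\end{proof}

\begin{theorem}\label{thm:opt}
Let $(D,\e)\in\mathcal R$ and $T=T(D,\e)$. Then $\pi^T$ is optimal among all $(D,\e)$-feasible policies, and
\begin{equation}\label{V}
V(D,\e)=J^T(D)=\Phi_T(D,\e)=\max_{S\in\R}\Phi_S(D,\e).
\end{equation}
Every optimal policy satisfies $u_t=\one\{Q_t<T\}$ for almost every $t<\tau$, almost surely.
\end{theorem}

\begin{proof}
For any feasible $\pi$ and any $S$, Lemma \ref{lem:id} and $G>0$ give
\[
J^\pi(D)\ge\Phi_S\big(D,p^\pi(D)\big)\ge\Phi_S(D,\e).
\]
The policy $\pi^T$ is feasible and gives equality at $S=T$, which proves (\ref{V}). For any optimal policy, the integral in (\ref{id}) must vanish at $S=T$. This determines $u_t$ for almost every $t<\tau$ with $Q_t\ne T$.
\end{proof}

The cases outside $\mathcal R$ are degenerate. If $\e\ge e^{-\th_0D}$, then $\pi^0$ is feasible and costs nothing. If $D>0$ and $\e\le e^{-\th_1D}$, then Theorem \ref{thm:opt} gives $V(D,\e)\ge J^T(D)$ for every $T>0$, so $V(D,\e)=\infty$ by (\ref{Jexplicit}) below.

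\section{Dynamic Programming Approach}\label{sec:dp}

Optimality has now been proved without the two-dimensional HJB equation. To recover the full statement of \cite{POM}, we show that $V$ solves that equation and identify the trajectory it prescribes.

The state is enlarged to $(Q_t,p_t)$, where the interruption budget evolves as $dp_t=\ph_t\,dW_t$ and $\ph_t\in\R$ is a second control. With subscripts on $V$ denoting partial derivatives, put
\[
H(x,p;u,\ph)=u+\tfrac12\th_uV_x+\tfrac12V_{xx}+\ph\,V_{xp}+\tfrac12\ph^2V_{pp}.
\]
The HJB equation is
\begin{equation}\label{hjb}
\min_{u\in\{0,1\},\ \ph\in\R}H(x,p;u,\ph)=0 .
\end{equation}
The boundary conditions in \cite{POM} are $V(x,1)=V(0,p)=0$. These points lie outside $\mathcal R$, and the formula $V=J^T$ satisfies the conditions immediately: at $p=1$ the threshold is $0$ and $J^0\equiv0$, while $J^T(0)=0$ for every $T$.

\begin{theorem}\label{thm:hjb}
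The function $V(x,p)=J^{T(x,p)}(x)$ is $C^2$ on $\mathcal R$, with $V_{pp}>0$. At $(x,p)\in\mathcal R$, with $T=T(x,p)$ and $z=(p^T)'(x)$,
\begin{equation}\label{square}
H(x,p;u,\ph)=\rho(x-T,u)+\tfrac12V_{pp}\,(\ph-z)^2 .
\end{equation}
Hence (\ref{hjb}) holds on $\mathcal R$. Its minimizers are $\ph^*=z$ and $u^*=\one\{x<T\}$, with either value of $u$ allowed when $x=T$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:fluid}.
\end{proof}

Explicitly, $\ph^*=-\th_0p$ for $x\ge T$, and $\ph^*=-\th_1(1-p)/(e^{\th_1x}-1)$ for $x\le T$. The second expression corrects the one printed in \cite[Appendix B]{POM}; the theorems stated there are unaffected.

\begin{theorem}\label{thm:manifold}
Let $(D,\e)\in\mathcal R$ and $T=T(D,\e)$, and let $(u^*,\ph^*)$ be any Borel choice of minimizers in (\ref{hjb}). Consider
\begin{equation}\label{loop}
dQ_t=\tfrac12\th_{u^*(Q_t,p_t)}\,dt+dW_t,\qquad dp_t=\ph^*(Q_t,p_t)\,dW_t,\qquad (Q_0,p_0)=(D,\e),
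\end{equation}
up to the exit time from $\mathcal R$. This system has a unique solution. Its exit time is $\tau$, and until then it stays on the curve
\[
\mathcal M(D,\e)=\{(x,p^T(x)):x>0\}.
\]
Its control coincides with the threshold policy $\pi^T$ for almost every $t<\tau$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:fluid}.
\end{proof}

Theorems \ref{thm:opt}--\ref{thm:manifold} together contain \cite[Theorems 9 and 10]{POM}.

\section{Optimal Association Policy for the Poisson Model}\label{sec:poisson}

In the original model of \cite{PMOS,POM}, the buffer is
\begin{equation}\label{poisson}
Q_t=D-t+N_t+\int_0^tu_s\,dN^c_s .
\end{equation}
Here $N$ and $N^c$ are independent Poisson processes with respect to the filtration, with rates $R_0$ and $c$. Policies are predictable $\{0,1\}$-valued processes, and $\pi^T$ is $u_t=\one\{Q_{t-}<T\}$. The other definitions are unchanged. Let $\a_i$ be the positive root of $\a=R_i(1-e^{-\a})$.

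The obstacle identified in \cite{POM} is that the buffer overshoots the threshold, which makes exact evaluation of $\pi^T$ difficult. Our argument does not start from such an evaluation, so the overshoot never enters.

\begin{theorem}\label{thm:poisson}
In the model (\ref{poisson}), let $R_1>R_0>1$, $D>0$ and $e^{-\a_1D}<\e<e^{-\a_0D}$. There is a $T>0$ with $p^T(D)=\e$. For any such $T$, the policy $\pi^T$ is optimal among all $(D,\e)$-feasible policies.
\end{theorem}

\begin{proof}
See Appendix \ref{app:poisson}.
\end{proof}

This threshold meets the constraint with equality. We make no optimality claim for the explicit threshold $T^*$ of \cite[Theorem 5]{POM}, which is designed only to be feasible.

\section{Conclusions and Future Work}\label{sec:conclusion}

For an infinite stream with $R_1>R_0>1$, a single identity both evaluates the threshold policies and proves them optimal in the non-degenerate region, in the fluid model and in the Poisson model. The identity rests on two features: the dynamics are invariant under translation of the buffer, and an interruption occurs exactly at level zero. With a finite file or Markov-modulated rates, the state has a further coordinate, and the translates of one function need no longer suffice. We have not treated those models.

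\appendices

\section{Analysis of the Threshold Policy for the Fluid Model}\label{app:fluid}

\begin{proof}[Proof of Theorem \ref{thm:hjb}]
We have $V=\Phi_{T(x,p)}(x,p)$, where $T(\cdot,\cdot)$ is $C^1$ and $\partial_S\Phi_S=0$ at $S=T(x,p)$. Therefore
\begin{equation}\label{grad}
V_x=G'(x-T),\qquad V_p=-G(-T).
\end{equation}
Both are $C^1$ functions of $(x,p)$, so $V$ is $C^2$. Moreover, $V_{pp}=G'(-T)\,\partial_pT>0$.

The threshold $T(\cdot,\cdot)$ is constant along the curve $x\mapsto(x,p^T(x))$, whose tangent is $(1,z)$. Differentiating (\ref{grad}) along this curve gives
\[
V_{xx}+zV_{xp}=G''(x-T),\qquad V_{xp}+zV_{pp}=0 .
\]
It follows that
\[
V_{xx}+2\ph V_{xp}+\ph^2V_{pp}=G''(x-T)+V_{pp}(\ph-z)^2 .
\]
Together with (\ref{grad}) and (\ref{rho}), this is (\ref{square}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:manifold}]
Keep $T=T(D,\e)$ fixed and put $U=V-\Phi_T$ on $\mathcal R$. By (\ref{V}) and (\ref{dS}), $U\ge0$, with equality exactly on $\mathcal M(D,\e)$. In particular, $U(D,\e)=0$.

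Take any solution of (\ref{loop}) and write $u_t=u^*(Q_t,p_t)$. By It\^o's formula, $V(Q_t,p_t)$ has drift $-u_t$, by (\ref{hjb}), and $\Phi_T(Q_t,p_t)$ has drift $\rho(Q_t-T,u_t)-u_t$, by (\ref{rho}). Let $\sigma$ be the exit time from an open neighborhood of $(D,\e)$ with compact closure in $\mathcal R$. All coefficients are bounded before $\sigma$, so
\[
0\le\E\,U(Q_{t\wedge\sigma},p_{t\wedge\sigma})=-\E\int_0^{t\wedge\sigma}\rho(Q_s-T,u_s)\,ds\le0 .
\]
Both expectations therefore vanish. By path continuity and exhaustion of $\mathcal R$, the solution stays on $\mathcal M(D,\e)$ until it exits $\mathcal R$, and $u_t=\one\{Q_t<T\}$ for almost every such $t$. Since $\mathcal M(D,\e)\subset\mathcal R$ and $Q$ cannot explode, the exit time is $\tau$. Thus $Q$ is the buffer process of $\pi^T$ and $p_t=p^T(Q_t)$, which proves uniqueness.

Conversely, this pair is a solution. By (\ref{perf}), $p^T$ is $C^1$ with Lipschitz derivative on $[0,\infty)$. It satisfies $(p^T)''+\th_1(p^T)'=0$ below $T$, and $(p^T)''+\th_0(p^T)'=0$ above $T$. It\^o's formula holds for functions with an absolutely continuous derivative \cite[Section 3.7]{KS}, and gives $dp_t=(p^T)'(Q_t)\,dW_t=\ph^*(Q_t,p_t)\,dW_t$.
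\end{proof}

\noindent\emph{Explicit form of (\ref{perf}).} Let $T>0$ and $r=\th_0/\th_1$, so that $(1-r)/c=2/\th_1$. For $y\le0$,
\[
cG(y)=\frac1{\th_0}-(1-r)y+\frac r{\th_1}\big(e^{-\th_1y}-1\big).
\]
Setting $D=T$ in (\ref{perf}) gives
\[
p^T(T)=\frac1{1-r+re^{\th_1T}},\qquad J^T(T)=\frac2{\th_1^2}\cdot\frac{e^{\th_1T}-1-\th_1T}{1-r+re^{\th_1T}} .
\]
For $D\ge T$, these values are multiplied by $e^{-\th_0(D-T)}$. For $D\le T$, both $p^T(D)$ and $J^T(D)+2D/\th_1$ are affine in $e^{-\th_1D}$. They are therefore determined by their values at $0$ and $T$:
\begin{align}
p^T(D)&=e^{-\th_1D}+(1-r)\,p^T(T)\big(1-e^{-\th_1D}\big),\nonumber\\
J^T(D)&=\Big(J^T(T)+\frac{2T}{\th_1}\Big)\frac{1-e^{-\th_1D}}{1-e^{-\th_1T}}-\frac{2D}{\th_1}.\label{Jexplicit}
\end{align}

\section{Analysis of the Threshold Policy for the Poisson Model}\label{app:poisson}

\begin{proof}[Proof of Theorem \ref{thm:poisson}]
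The generator under action $u$ is
\[
\mathcal A_uf(y)=-f'(y)+R_u\big(f(y+1)-f(y)\big).
\]
We first construct the counterpart $F$ of $G$. Let $h(s)=R_0s/c+(s-1)^+$, and consider
\begin{equation}\label{delay}
-F'(y)=h(\gamma(y)),\qquad \gamma(y):=c\big(F(y)-F(y+1)\big).
\end{equation}
On $[0,\infty)$ this is solved by $F(y)=R_0e^{-\a_0y}/(c\a_0)$, for which $\gamma(y)=e^{-\a_0y}$. Extend $F$ to the left by solving (\ref{delay}) successively on $[-1,0]$, $[-2,-1]$, and so on. Each step is an ordinary differential equation with a globally Lipschitz right-hand side, so we obtain $F\in C^1(\R)$.

The derivative $\gamma'(y)=c\,[h(\gamma(y+1))-h(\gamma(y))]$ is continuous, and is negative on $[0,\infty)$. If it had a zero, then at its largest zero $y$ we would have $\gamma(y)>\gamma(y+1)$. Since $h$ is strictly increasing, this would force $\gamma'(y)<0$, a contradiction. So $\gamma$ is strictly decreasing and positive, with $\gamma(0)=1$. Consequently $F'<0<F$, and by (\ref{delay}),
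\[
u+\mathcal A_uF=(\gamma-1)^+-u(\gamma-1)\ge0,
\]
with equality when $u=\one\{y<0\}$. This is the analogue of (\ref{rho}).

The buffer has no downward jumps, so $Q_\tau=0$ when $\tau<\infty$. Also $Q_t\ge D-t+N_t\to\infty$. Hence the proofs of Lemma \ref{lem:id} and Theorem \ref{thm:perf} apply with $F$ in place of $G$ and Dynkin's formula in place of It\^o's. They give
\[
J^\pi(D)\ge F(D-S)-p^\pi(D)F(-S)\quad\text{for all }\pi\text{ and }S\in\R,
\]
with equality for $\pi=\pi^T$ and $S=T$, and
\[
p^T(D)=\frac{F'(D-T)}{F'(-T)} .
\]
Since $F(-T)>0$, the policy $\pi^T$ is optimal whenever $p^T(D)=\e$.

It remains to find such a $T$. The last formula is continuous in $T$ and equals $e^{-\a_0D}>\e$ at $T=0$. For $T>D$, let $\eta=\inf\{t:Q_t\ge T\}$. Under $\pi^T$, the process $e^{-\a_1Q}$ stopped at $\tau\wedge\eta$ is a bounded martingale, so $\pr(\tau<\eta)\le e^{-\a_1D}$. The process $e^{-\a_0Q}$ stopped at $\tau$ is a bounded supermartingale, so $\pr(\eta<\tau<\infty)\le e^{-\a_0T}$. Thus $p^T(D)\le e^{-\a_1D}+e^{-\a_0T}<\e$ for large $T$, and the intermediate value theorem applies.
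\end{proof}

\end{document}
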